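\documentclass[11pt, a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,hyperref,cite,fullpage}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{Condition}[section]
\renewcommand{\Re}{\mathbf{Re}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\abs}{abs}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Stable coupled Lyapunov equations with small blocks and polynomial condition number can be solved in almost linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The Frequency Theorem for a linear system with multiplicative noise requires the solution of Lyapunov equations that are coupled through the noise. For $N$ noises of rank at most $d$ they take the form $X-\cS X=Y$, where $X$ consists of $N$ symmetric $d\times d$ matrices and $\cS$ preserves positive semidefiniteness. We show that every stable equation of this form can be solved to accuracy $\eps$ with $d^{O(1)}\kappa^{o(1)}\log(1/\eps)$ evaluations of $\cS$ and its adjoint, and $N$ times as many further operations. Here $\kappa$ is a given bound for the trace of the solution with $Y=I$. The algorithm is randomized, works in exact arithmetic, and needs no access to the entries of $\cS$. Each evaluation is one deterministic Lyapunov equation. For bounded $d$ and $\kappa$ polynomial in $N$, we obtain almost linear running time for networks with noisy links and for Markov jump systems with $N$ modes. We also obtain it for $M$-matrices that are known only through fast matrix--vector products, and for nonsymmetric complex or block diagonally dominant systems with an inverse polynomial margin.
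\end{abstract}

\section{Introduction}\label{intro}
The Frequency Theorem of Yakubovich \cite{Yakubovich74,Yakubovich75} relates the existence of an optimal control in a linear-quadratic problem to an inequality for a transfer function. Dokuchaev \cite{Dokuchaev84} extended it to It\^o equations with deterministic controls, and Nalitolela and Dokuchaev \cite{ND} treated discrete time. In both papers the stochastic problem becomes a deterministic one with a new weight matrix $\Theta$. The noise enters only through the Lyapunov equations that define $\Theta$. In \cite{ND} they are solved by elimination in Kronecker product form.

These equations are the expensive part of the criterion. With $N$ noises of rank one they reduce to a linear system with a nonnegative $N\times N$ matrix, which is familiar from stability theory (see \cite{LY72,LuSkelton}). With noises of higher rank the unknowns are small symmetric matrices. The direct method for such systems \cite{Damm08} solves one deterministic Lyapunov equation per unknown and then performs a dense elimination. Fixed point and Krylov methods have cheap steps (see \cite{Damm08,DSV,Voet,ChenLi}), but the general bounds on their number grow polynomially as the system approaches instability, or with the number of unknowns. Equations of the same type govern Markov jump systems \cite{CFM}.

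Much faster algorithms are known in two special cases. Real systems with an explicitly given $M$-matrix can be solved in nearly linear time \cite{Cohen17,Cohen18,AJSS}, and so can Hermitian block diagonally dominant systems \cite{KLPSS}. These algorithms sparsify a graph that is given to them. If the matrix is available only through products with vectors, there are algorithms for symmetric problems with running time of order $N^2$ \cite{JLMSST}, and faster ones for elliptic operators with known geometry \cite{SO}. Neither small blocks nor access by products is harmless in general. Some systems with $2\times2$ blocks that closely resemble Laplacians are as hard as arbitrary linear systems \cite{KZ}, and an arbitrary polynomially conditioned system can require a number of products proportional to its dimension \cite{BHSW}.

We show that positivity and stability overcome both difficulties. If the blocks have bounded size and the condition number is polynomial in $N$, then $N^{o(1)}$ evaluations of the operator and $N^{1+o(1)}$ further operations give the solution to any inverse polynomial accuracy, with a certificate of stability. No symmetry or sparsity is assumed. Thus the reduction of \cite{ND} takes $N^{o(1)}$ deterministic Lyapunov equations in place of $N$. We know of no earlier bound of this kind even for nonnegative matrices, and of no earlier almost linear bound for Markov jump systems.

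The proof has three parts. First, a matrix with bounded absolute row and column sums can be approximated in operator norm, by an operator that is cheap to apply, from polylogarithmically many products. This step combines row and column sampling \cite{DKM,RV} with recovery of large coordinates by hashing \cite{CCF,CM}. Second, we apply this to a sequence of resolvents, each of which yields a preconditioner for the next. Sequences of shifts were used in a related way in \cite{KLMMS,JLMSST}, and the balance of parameters in our recursion follows \cite{Cohen17}. Third, a pair of Lyapunov functions gives coordinates in which the row and column sums are bounded. We find this pair by continuation, as was done for nonnegative matrices in \cite{AJSS}.

\section{Problem Statement}\label{problem}
Consider the problem of minimizing
\begin{equation}\label{cost}
\Phi(u)=\sum_{t=0}^{\infty}\E\left[x_t^\top Gx_t+2x_t^\top\gamma u_t+u_t^\top\Gamma u_t\right]
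\end{equation}
over deterministic square summable sequences $u_t\in\R^m$, where
\begin{equation}\label{system}
x_{t+1}=Ax_t+bu_t+\sum_{k=1}^N C_kx_t\,\xi^k_{t+1},\qquad x_0=a .
\end{equation}
The state lies in $\R^n$, the coefficients are real and constant, $G$ and $\Gamma$ are symmetric, and $\rho(A)<1$. The noises are adapted to a filtration $\mathscr F_t$. Given $\mathscr F_t$, the vector $(\xi^k_{t+1})_k$ has mean zero and identity covariance. The vector $a$ is $\mathscr F_0$-measurable and square integrable. We assume that
\[
C_k=F_kE_k^\top,\qquad F_k,E_k\in\R^{n\times d}.
\]
For example, uncorrelated perturbations of individual entries of $A$ have $d=1$.

Let $\X$ be the space of $N$-tuples $X=(X_1,\dots,X_N)$ of real symmetric $d\times d$ matrices, with inner product $\langle X,Y\rangle=\sum_k\tr X_kY_k$ and norm $|X|$. Inequalities $\preceq$ in $\X$ are understood blockwise, and $I$ also denotes the tuple of identity matrices. We write $\|\cdot\|$ for Euclidean operator norms. A linear operator $\cS$ on $\X$ is \emph{positive} if $X\succeq0$ implies $\cS X\succeq0$. Its adjoint $\cS^*$ is then positive too. We define its \emph{condition number} by
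\[
\kappa(\cS)=\sum_{t=0}^\infty\langle I,\cS^tI\rangle=\kappa(\cS^*)\in[Nd,\infty].
\]
Since $-|X|\,\cS^tI\preceq \cS^tX\preceq|X|\,\cS^tI$, the trace norm of $\cS^tX$ is at most $|X|\langle I,\cS^tI\rangle$. Hence
\begin{equation}\label{powers}
\sum_{t=0}^\infty\|\cS^t\|\le\kappa(\cS),
\end{equation}
and $\kappa(\cS)$ is finite exactly when $\cS$ is stable, that is, $\rho(\cS)<1$. Our computational problem is to solve
\begin{equation}\label{main_eq}
X-\cS X=Y .
\end{equation}

For the system \eqref{system}, let $\cL(D)=\sum_{t\ge0}(A^\top)^tDA^t$ be the solution $H$ of the deterministic Lyapunov equation $A^\top HA-H+D=0$, and put
\begin{equation}\label{S_def}
(\cS X)_k=F_k^\top\cL\Big(\sum_{l}E_lX_lE_l^\top\Big)F_k,\qquad Y_k=F_k^\top\cL(G)F_k .
\end{equation}
This operator is positive, and an evaluation of $\cS$ or $\cS^*$ is one deterministic Lyapunov equation. As the proof of Lemma \ref{reduction} shows, $\kappa(\cS)-Nd$ is the total energy $\sum_{t,k}\E|E_k^\top x_t|^2$ in the noise channels when $u=0$ and $\E\,aa^\top=\sum_kF_kF_k^\top$.

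An \emph{operation} is an exact arithmetic operation, square root or comparison of real numbers, an operation on indices, or the drawing of a uniform random number. Evaluations of $\cS$ and $\cS^*$ are assumed exact.

\section{Main Results}\label{results}
For $\kappa\ge16$ put
\[
Q=d^{\,c}\exp\big(c\sqrt{\log\kappa\,\log\log\kappa}\big)=d^{\,c}\kappa^{o(1)},
\]
where $c$ is a sufficiently large absolute constant.

\begin{theorem}\label{main_theorem}
There is a randomized algorithm with the following properties. It receives $\kappa\ge16$, $\eps\in(0,1/2)$, $Y\in\X$, and procedures that evaluate a positive operator $\cS$ on $\X$ and its adjoint.
\begin{enumerate}[i)]
\item It makes at most $Q\log(1/\eps)$ evaluations and $NQ\log(1/\eps)$ further operations.
\item It either reports failure or returns $Z,\hat X\in\X$. In the second case $\cS$ is stable and
\[
Z\succ0,\qquad Z-\cS Z\succ0,\qquad |\hat X-(I-\cS)^{-1}Y|\le\eps|Y| .
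\]
\item If $\kappa(\cS)\le\kappa$, it reports failure with probability at most $1/\kappa$.
\end{enumerate}
\end{theorem}

The Lyapunov equations of \cite{ND}, written for several noises, are as follows.

\begin{condition}\label{matrix_condition}
The equations
\[
A^\top HA-H+\Theta=0,\qquad \Theta-\sum_kC_k^\top HC_k-G=0
\]
have a solution in symmetric matrices $H,\Theta$.
\end{condition}

Let $g(z)=(zI-A)^{-1}$ and $\mathcal F_\Theta(x,u)=x^*\Theta x+2\Re\,x^*\gamma u+u^*\Gamma u$. The frequency inequality with weight $\Theta$ and margin $\delta$ is
\begin{equation}\label{freq}
\mathcal F_\Theta(g(z)bu,u)\ge\delta|u|^2\qquad(|z|=1,\ u\in\mathbb C^m).
\end{equation}

\begin{theorem}\label{applications}
Let $\kappa\ge16$ and $\eps\in(0,1/2)$. Each of the following computations succeeds with probability at least $1-1/\kappa$.
\begin{enumerate}[i)]
\item Let $\cS$ and $Y$ be given by \eqref{S_def}, with $\kappa(\cS)\le\kappa$. Then Condition \ref{matrix_condition} holds. With $Q\log(1/\eps)$ evaluations of $\cS$ and $\cS^*$ and $NQ\log(1/\eps)$ further operations one finds $\hat X$ such that
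\[
\Theta^-\preceq\Theta\preceq\Theta^+,\qquad \Theta^\pm=G+\sum_kE_k\big(\hat X_k\pm\eps|Y|I\big)E_k^\top .
\]
If \eqref{freq} holds for $\Theta^-$ with some $\delta>0$, the problem \eqref{cost}--\eqref{system} has a unique optimal control. If \eqref{freq} fails for $\Theta^+$ with $\delta=0$, it has none.
\item Suppose in addition that $A$ is block diagonal with blocks of order at most $d$, and that each $E_k$ and each $F_k$ vanishes outside the rows of one block. Then $\hat X$ is found in $(n+N)Q\log(1/\eps)$ operations in total.
\item Let $x_{t+1}=A_{\theta_t}x_t$ in $\R^d$, where $\theta_t$ is a Markov chain with $N$ states. Suppose that its transition matrix $(p_{kl})$ and the transpose can be applied to a vector in $\tau$ operations, and that
\[
\sum_{k=1}^N\sum_{i=1}^d\sum_{t\ge0}\E\big[|x_t|^2\,\big|\,\theta_0=k,\ x_0=e_i\big]\le\kappa .
\]
Then the equations $X_k-A_k^\top\big(\sum_lp_{kl}X_l\big)A_k=Y_k$ are solved with error at most $\eps|Y|$ in $(\tau+N)Q\log(1/\eps)$ operations.
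\item Let $T$ consist of $N\times N$ real blocks $T_{kl}$ of order $d$, of which $\tau$ are nonzero. Suppose that bounds $p_{kl}\ge\|T_{kl}\|$ are given with $\sum_lp_{kl}\le1-\delta$ for all $k$, where $\delta>0$, and that $\kappa\ge(d+1)N/\delta$. Then $x-Tx=y$ is solved with error at most $\eps|y|$ in $(\tau+N)Q\log(1/\eps)$ operations.
\end{enumerate}
\end{theorem}

Part ii) describes a network of small subsystems with noisy links. In part iii) one may take $\tau$ proportional to the number of possible transitions. Part iv) with $d=2$ includes complex matrices. For bounded $d$ and $\kappa,1/\eps\le N^{O(1)}$, the running times in ii)--iv) are within a factor $N^{o(1)}$ of the size of the input.

\subsection{Proof of Theorem \ref{main_theorem}}
We write $\abs B$ for the matrix of absolute values of the entries of $B$. We shall use that $\abs B\le M$ entrywise implies $\|B\|\le\|M\|$. For a vector $w$ with positive entries, let $\|B\|_w$ be the least $K$ such that
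\[
(\abs B)\,w\le Kw,\qquad(\abs B)^\top w\le Kw .
\]
This is a norm, and $\|B\|\le\|B\|_w$ by the Schur test.

The first lemma is the hashing method of \cite{CCF,CM}, applied to all rows of a matrix at once.

\begin{lemma}\label{hashing}
Let $R$ have at most $\nu$ rows and at most $\nu$ columns. Let $\theta>0$, $s\ge1$ and $\eta,\vartheta\in(0,1/2]$. Let $\mathcal J$ be a given set of columns such that
\[
\sum_{j\in\mathcal J}\min(|R_{ij}|,\theta)\le2s\theta\quad\text{for all }i .
\]
There is $q_0=(s\eta^{-1}\log(2\nu/\vartheta))^{O(1)}$ such that $q_0$ products with $R$ and $\nu q_0$ operations give a matrix $R'$ with at most $q_0$ nonzero entries in each row and with the following property. With probability at least $1-\vartheta$, we have $|R'_{ij}-R_{ij}|\le\eta\theta$ for all $i$ and all $j\in\mathcal J$.
\end{lemma}
\begin{proof}
In one round, distribute the elements of $\mathcal J$ independently and uniformly among $\lceil40s/\eta\rceil$ buckets. For every position in the binary expansion of the column index, split each bucket into two halves according to the digit in that position. Multiply $R$ by the indicator vector of each half. This gives the sum of every row over every half and every bucket.

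Call the round \emph{good} for $(i,j)$ if the sum of $|R_{ij'}|$ over the other members $j'$ of the bucket of $j$ is less than $\eta\theta/2$. The corresponding sum of $\min(|R_{ij'}|,\theta)$ has mean at most $\eta\theta/20$, and the two sums coincide when the latter is less than $\theta$. So the round is good with probability at least $0.9$. Perform an odd number $O(\log(2\nu/\vartheta))$ of independent rounds. By Hoeffding's inequality, with probability at least $1-\vartheta$ a majority of them is good for each pair $(i,j)$. Assume that this happens.

Fix a row $i$. For each bucket of each round, form an index by choosing in every position the digit whose half has the larger absolute sum. Call this index a \emph{candidate} if it belongs to $\mathcal J$. If $|R_{ij}|>\eta\theta$, then in a good round each half containing $j$ has absolute sum above $\eta\theta/2$, and the opposite half has absolute sum below $\eta\theta/2$. Hence $j$ is a candidate. For a candidate $j$, let $R'_{ij}$ be the median over the rounds of the sum over the bucket of $j$. Its error is at most $\eta\theta/2$. Set the remaining entries to zero. The counts are as stated.
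\end{proof}

Let $c_\theta(x)=\max(-\theta,\min(x,\theta))$ and $f_\theta=c_{2\theta}-c_\theta$. The function $f_\theta$ is $1$-Lipschitz, vanishes on $[-\theta,\theta]$, and satisfies $|f_\theta(x)|\le\min(|x|,\theta)$. For $\eta\le1/2$ we have
\begin{equation}\label{lipschitz}
|x'-x|\le\eta\theta\quad\Longrightarrow\quad|f_\theta(x')-f_\theta(x)|\le2\eta\min(|x|,\theta).
\end{equation}
Indeed, both values vanish if $|x|\le\theta/2$, and otherwise the right side is at least $\eta\theta$. We apply $c_\theta$ and $f_\theta$ to matrices entrywise.

We say that a matrix is \emph{obtained from $R$ at cost $q_0$} if it is constructed with at most $q_0$ products with $R$ or $R^\top$ and $\nu q_0$ operations, and if afterwards it and its transpose can be applied to a vector in $\nu q_0$ operations, without access to $R$.

\begin{lemma}\label{one_level}
Let $R$ have at most $\nu$ rows and at most $\nu$ columns. Suppose that its absolute row sums are at most $\alpha$ and its absolute column sums are at most $1/\alpha$, where $\alpha>0$ is given. Let $\theta>0$ and $\eps,\vartheta\in(0,1/2]$. One can obtain from $R$, at cost $(\eps^{-1}\log(2\nu/\vartheta))^{O(1)}$, a matrix $\tilde B$ such that $\|\tilde B-f_\theta(R)\|\le\eps$ with probability at least $1-\vartheta$.
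\end{lemma}
\begin{proof}
Put $B=f_\theta(R)$ and $M_{ij}=\min(|R_{ij}|,\theta)$. Then $\abs B\le M\le\abs R$, so $\|B\|\le\|M\|\le1$. The columns of $M$ have squared norm at most $\theta/\alpha$, and its rows have squared norm at most $\theta\alpha$. Let $\eta=c_1\eps^5$ and $s=c_2\eta^{-2}\log(2\nu/\vartheta)$, where the absolute constant $c_1$ is small and $c_2$ is large. Put
\[
p=\min(1,s\theta/\alpha),\qquad q=\min(1,s\theta\alpha).
\]
Select each column with probability $p$ and each row with probability $q$, independently. Denote the indicators by $\chi_j$ and $\chi_i'$, and set
\[
S_1=\diag(\chi_j/\sqrt p),\quad S_2=\diag(\chi'_i/\sqrt q),\quad B_1=BS_1,\quad B_2=S_2B,\quad B_3=S_2BS_1 .
\]

\emph{Sampling.} We use the matrix Bernstein inequality \cite{Tropp}. If $W_j$ are independent centered symmetric matrices of order $\nu'$, with $\|W_j\|\le\beta$ and $\|\sum_j\E W_j^2\|\le\sigma^2$, then
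\[
\mathbf P\Big(\Big\|\sum_jW_j\Big\|\ge\eta\Big)\le2\nu'\exp\Big(-\frac{\eta^2}{2\sigma^2+2\beta\eta/3}\Big).
\]
Let $U$ have at most $2\nu$ rows and $\|U\|\le2$. Suppose that $p=1$ or that its columns satisfy $|U_j|^2\le3p/s$. Taking $W_j=(\chi_j/p-1)U_jU_j^\top$, $\beta=3/s$ and $\sigma^2=12/s$, we obtain
\begin{equation}\label{sampling}
\mathbf P\big(\|US_1^2U^\top-UU^\top\|\ge\eta\big)\le4\nu e^{-\eta^2s/26}.
\end{equation}
The same holds with $q,S_2$ in place of $p,S_1$.

Apply \eqref{sampling} to $U=B$ and $U=M$. Next consider the inequalities
\begin{equation}\label{masses}
\sum_j\chi_jM_{ij}\le2s\theta\quad\text{for all }i,\qquad\sum_i\chi_i'M_{ij}\le2s\theta\quad\text{for all }j.
\end{equation}
Each sum has independent terms in $[0,\theta]$ and mean at most $s\theta$. By Chernoff's inequality, \eqref{masses} fails with probability at most $2\nu e^{-s/3}$.

Fix $S_1$ for which the two estimates from \eqref{sampling} and the first half of \eqref{masses} hold. The rows of $MS_1$ have squared norm at most $2\theta\alpha$. This is clear if $p=1$, and otherwise the squared norm is at most $2s\theta^2/p=2\theta\alpha$. Thus the matrices $[M\ \ MS_1]$ and $[B\ \ BS_1]$ have norm at most $2$ and rows of squared norm at most $3\theta\alpha$. We may apply \eqref{sampling} with $q,S_2$ to their transposes. Altogether, with probability at least $1-\vartheta/2$ we have \eqref{masses} and
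\begin{gather}
\|B_1B_1^\top-BB^\top\|\le\eta,\qquad\|B_3^\top B_2-B_1^\top B\|\le\eta,\label{products}\\
\|MS_1\|,\ \|S_2M\|,\ \|S_2MS_1\|\le2 .\label{envelopes}
\end{gather}

\emph{Recovery.} By \eqref{masses}, Lemma \ref{hashing} applies to the selected columns of $R$. Through $R^\top$, it also applies to the selected rows. Use it with failure probability $\vartheta/4$ each time, and let $R'$ and $R''$ be the resulting estimates of $R$. Define the sparse matrices
\[
\hat B_1=f_\theta(R')S_1,\qquad\hat B_2=S_2f_\theta(R''),\qquad\hat B_3=S_2\hat B_1 .
\]
By \eqref{lipschitz}, the errors $\hat B_i-B_i$ are dominated entrywise by $2\eta$ times the three matrices in \eqref{envelopes}. So $\|\hat B_i-B_i\|\le4\eta$, while $\|B_i\|\le2$. Together with \eqref{products} this gives
\begin{equation}\label{cubic}
\|\hat B_1\hat B_1^\top-BB^\top\|=O(\eta),\qquad\|\hat B_1\hat B_3^\top\hat B_2-BB^\top B\|=O(\eta).
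\end{equation}

\emph{Reconstruction.} Let $L=\lceil4/\eps^2\rceil$ and
\begin{equation}\label{reconstruct}
\tilde B=\frac12\sum_{t=0}^{L-1}\Big(I-\frac12\hat B_1\hat B_1^\top\Big)^t\hat B_1\hat B_3^\top\hat B_2 .
\end{equation}
With the exact matrices from \eqref{cubic} in place of their estimates, this sum equals $B-(I-\frac12BB^\top)^LB$. Its distance from $B$ is at most $\max_\sigma\sigma e^{-L\sigma^2/2}\le L^{-1/2}\le\eps/2$. Both $I-\frac12BB^\top$ and $I-\frac12\hat B_1\hat B_1^\top$ are contractions, so the substitution changes the sum by $O(L^2\eta)\le\eps/2$. Finally, $\tilde B$ or its transpose is applied by $O(L)$ products with the sparse matrices $\hat B_i$ and their transposes.
\end{proof}

\begin{lemma}\label{learning}
Let $R\in\R^{\nu\times\nu}$ satisfy $\|R\|_w\le K$, where $w$ and $K\ge1$ are given. Let $\Lambda\ge\max(16,\nu,w_{\max}/w_{\min})$ and $\eps\in(0,1/2]$. One can obtain from $R$, at cost $(K\eps^{-1}\log\Lambda)^{O(1)}$, a matrix $\tilde R$ such that $\|\tilde R-R\|\le\eps$ with probability at least $1-\Lambda^{-3}$.
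\end{lemma}
\begin{proof}
Group the indices into $O(\log\Lambda)$ classes $\{i:2^l\le w_i/w_{\min}<2^{l+1}\}$. Let $R^{ll'}$ be the block of $R/(2K)$ with rows in class $l$ and columns in class $l'$. Its absolute row sums are at most $\alpha=2^{l-l'}$, and its absolute column sums are at most $1/\alpha$. In particular its entries lie in $[-1,1]$. Hence, for every $e\ge1$,
\[
R^{ll'}=\sum_{i=1}^{e}f_{2^{-i}}(R^{ll'})+c_{2^{-e}}(R^{ll'}).
\]
The last terms of all the blocks together contribute at most $2K\nu2^{-e}$ to the norm of $R$. This is at most $\eps/2$ for some $e=O(\log(K\Lambda/\eps))$. There remain $n_0=O(e\log^2\Lambda)$ terms. Approximate each of them by Lemma \ref{one_level}, with accuracy $\eps/(4Kn_0)$ and failure probability $\Lambda^{-3}/n_0$. A product with a block is read off from one product with $R$. Add the results and multiply by $2K$.
\end{proof}

The next theorem does not involve positivity.

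\begin{theorem}\label{supplementary_theorem}
Let $T\in\R^{\nu\times\nu}$, and let $w$, $K$ and $\Lambda\ge\max(16,\nu,K,w_{\max}/w_{\min})$ be given. Suppose that
\[
\|T^t\|_w\le K\quad(t\ge0),\qquad\|(I-T)^{-1}\|\le\Lambda .
\]
One can construct a linear operator $P$ such that $\|I-(I-T)P\|\le1/2$ with probability at least $1-\Lambda^{-2}$. The construction, and each application of $P$ or $P^\top$, takes
\[
K^{O(1)}\exp\big(O(\sqrt{\log\Lambda\,\log\log\Lambda})\big)
\]
products with $T$ or $T^\top$ and $\nu$ times as many operations.
\end{theorem}
\begin{proof}
In the norm $|x|_*=\sup_{t\ge0}|T^tx|$ the matrix $T$ is a contraction. Since $|x|\le|x|_*\le K|x|$, the induced norm $\|\cdot\|_*$ and the norm $\|\cdot\|$ differ by a factor of at most $K$. Put
\[
\lambda=\big\lceil\exp\sqrt{\log\Lambda\,\log\log\Lambda}\,\big\rceil\ge4,\qquad r=1-1/\lambda,\qquad\mu_j=\lambda^{-j}.
\]
Let $J$ be the least integer with $\lambda^J\ge8\Lambda$. Let $h$ be the least integer for which the numbers $\zeta_j=(4\lambda)^j2^{-h}$ satisfy
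\[
\zeta_J\le(8\Lambda^2\lambda^J)^{-1}.
\]
Then $J=O(\sqrt{\log\Lambda/\log\log\Lambda})$ and $h=O(\log\Lambda)$.

The resolvents $R_j=\mu_j(\mu_jI+I-T)^{-1}$ are convex combinations of powers of $T$. So $\|R_j\|_*\le1$ and $\|R_j\|_w\le K$. They satisfy
\[
R_{j+1}=\varphi(R_j),\qquad\varphi(B)=\lambda^{-1}(I-rB)^{-1}B .
\]
We construct linear operators $\hat R_j$ with $\|\hat R_j-R_j\|_*\le\zeta_j$, starting from $\hat R_0=\sum_{t<h}2^{-t-1}T^t$.

Suppose that $\hat R_j$ has been constructed. Since $\|B\|_w\le\Lambda^2\|B\|$ for every $B$, we have $\|\hat R_j\|_w\le K+\Lambda^2K\zeta_j\le2K$. Apply Lemma \ref{learning} to $\hat R_j$ with accuracy $1/(8K\lambda)$. Except with probability $\Lambda^{-3}$, this gives $\tilde R_j$ with $\|\tilde R_j-\hat R_j\|_*\le1/(8\lambda)$. Both $\|r\hat R_j\|_*$ and $\|r\tilde R_j\|_*$ are then at most $1-1/(2\lambda)$. Define
\begin{equation}\label{recursion}
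P_j=\sum_{t<4\lambda}(r\tilde R_j)^t,\qquad D_j=I-P_j(I-r\hat R_j),\qquad\hat R_{j+1}=\lambda^{-1}\sum_{t<h}D_j^tP_j\hat R_j .
\end{equation}
We have $\|P_j\|_*\le2\lambda$ and $D_j=(r\tilde R_j)^{4\lambda}+rP_j(\hat R_j-\tilde R_j)$. Therefore $\|D_j\|_*\le e^{-2}+1/4\le1/2$. Moreover,
\begin{gather*}
\hat R_{j+1}=(I-D_j^h)\varphi(\hat R_j),\qquad\|\varphi(\hat R_j)\|_*\le4,\\
\varphi(\hat R_j)-\varphi(R_j)=\lambda^{-1}(I-r\hat R_j)^{-1}(\hat R_j-R_j)(I-rR_j)^{-1}.
\end{gather*}
It follows that $\|\hat R_{j+1}-R_{j+1}\|_*\le4\cdot2^{-h}+2\lambda\zeta_j\le\zeta_{j+1}$, which completes the induction.

Take $P=\lambda^J\hat R_J$. We have $(I-T)\lambda^JR_J=I-R_J$ and $\|R_J\|\le\mu_J\Lambda/(1-\mu_J\Lambda)\le1/7$. Thus
\[
\|I-(I-T)P\|\le1/7+2K^2\lambda^J\zeta_J\le1/2 .
\]
The probability of failure is at most $J\Lambda^{-3}\le\Lambda^{-2}$.

To bound the work, count one product with $T$ or $T^\top$ together with $\nu$ operations as one unit. Let $n_j$ be the number of units needed to apply $\hat R_j$ or its transpose. The operator $P_j$ does not call $\hat R_j$. By Horner's rule in \eqref{recursion},
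\[
n_0=O(h),\qquad n_{j+1}\le hn_j+(K\lambda\log\Lambda)^{O(1)} .
\]
So every $n_j$ is at most $h^{J}(K\lambda\log\Lambda)^{O(1)}$. The construction applies each $\hat R_j$ or its transpose $(K\lambda\log\Lambda)^{O(1)}$ times. Since $h^J=\exp(O(\sqrt{\log\Lambda\log\log\Lambda}))$, the theorem follows.
\end{proof}

We now find coordinates in which a positive operator meets the assumptions of Theorem \ref{supplementary_theorem}. Identify $N$-tuples of arbitrary real $d\times d$ matrices with $\R^\nu$, where $\nu=Nd^2$. Let $\Sigma$ denote blockwise symmetrization, which is the orthogonal projection onto $\X$.

\begin{lemma}\label{scaling}
Let $\mathcal R$ be a positive operator on $\X$. Suppose that $Z,W\in\X$ are given with
\[
\tfrac12I\preceq Z,W\preceq2\kappa I,\qquad\mathcal RZ\preceq Z,\qquad\mathcal R^*W\preceq W .
\]
In $Nd^{O(1)}\log\kappa$ operations one can find a positive vector $w$ with $w_{\max}/w_{\min}\le4\kappa$ and an invertible map $\Omega$ on $\R^\nu$ with the following properties. The map $\Omega$ acts on each block separately, commutes with $\Sigma$, and satisfies $\|\Omega\|\,\|\Omega^{-1}\|\le16\kappa^2$. The matrix $T=\Omega\mathcal R\Sigma\Omega^{-1}$ satisfies $\|T^t\|_w\le4d$ for all $t\ge0$.
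\end{lemma}
\begin{proof}
Compute Cholesky factorizations $Z_k=U_kU_k^\top$. The eigenvalues of $U_k^\top W_kU_k$ lie in $[1/4,4\kappa^2]$. For $d\ge2$, a Jacobi rotation at the largest off-diagonal entry multiplies the sum of squares of the off-diagonal entries by at most $1-2/(d(d-1))$. So $O(d^2\log(d\kappa))$ rotations give an orthogonal $O_k$ such that $W_k'=O_k^\top U_k^\top W_kU_kO_k$ differs from its diagonal $D_k$ by at most $1/8$ in norm. Then
\[
\tfrac12D\preceq W'\preceq2D .
\]
Let $V_k=O_k^\top U_k^{-1}$ and $(\mathcal VX)_k=V_kX_kV_k^\top$. The operator $\mathcal R'=\mathcal V\mathcal R\mathcal V^{-1}$ is positive and satisfies $\mathcal R'I\preceq I$ and $\mathcal R'^*W'\preceq W'$.

Fix $t\ge1$ and let $B$ be the matrix of $\mathcal R'^t\Sigma$. If all entries of $X$ lie in $[-1,1]$, then $-dI\preceq\Sigma X\preceq dI$. By positivity $-dI\preceq BX\preceq dI$, so the entries of $BX$ lie in $[-d,d]$. Hence
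\begin{equation}\label{rows}
\sum_j|B_{ij}|\le d .
\end{equation}
For the index $i=(k,\alpha,\beta)$ put $\pi_i=((D_k)_{\alpha\alpha}(D_k)_{\beta\beta})^{1/2}$. If $|X_i|\le\pi_i$ for all $i$, then $\pm\Sigma X\preceq dD\preceq2dW'$. Since $B^\top=(\mathcal R'^*)^t\Sigma$, we obtain $\pm B^\top X\preceq2dW'\preceq4dD$. Therefore $|(B^\top X)_j|\le4d\pi_j$ for all such $X$, which means that
\begin{equation}\label{columns}
\sum_i\pi_i|B_{ij}|\le4d\pi_j .
\end{equation}
Take $w_i=\sqrt{\pi_i}\in[1/2,2\kappa]$ and $\Omega=\diag(w)\mathcal V$. Then $T^t=\diag(w)B\diag(w)^{-1}$, and \eqref{rows}, \eqref{columns} give $\|T^t\|_w\le4d$. The case $t=0$ is trivial. Each of $\diag(w)$ and $\mathcal V$ commutes with $\Sigma$ and has spectral condition number at most $4\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main_theorem}]
If $\kappa<Nd$, then $\kappa(\cS)>\kappa$ and we report failure. Otherwise let $j_*=1+\lceil\log_2(2\kappa)\rceil$. Put $r_j=1-2^{-j}$ for $0\le j<j_*$, and $r_{j_*}=1$.

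Assume first that $\kappa(\cS)\le\kappa$, and let $\mathcal G_j=(I-r_j\cS)^{-1}$. By \eqref{powers}, $\|\mathcal G_j\|\le\kappa$. A \emph{solver for stage $j$} is a procedure that applies, for any prescribed $\zeta>0$, linear approximations of $\mathcal G_j$ and $\mathcal G_j^*$ with error at most $\zeta$ in operator norm. Stage $0$ is trivial, since $\mathcal G_0=I$. Suppose that a solver for stage $j$ is available. We have
\begin{equation}\label{continuation}
\mathcal G_{j+1}=\sum_{t\ge0}\mathcal W^t\mathcal G_j,\qquad\mathcal W=(r_{j+1}-r_j)\cS\mathcal G_j,\qquad\|\mathcal W^t\|\le\kappa2^{-t}.
\end{equation}
To verify the bound when $j+1<j_*$, note that $\mathcal W^t$ is a power series in $\cS$ with nonnegative coefficients of sum $2^{-t}$, and use \eqref{powers}. When $j+1=j_*$ we have $\|\mathcal W\|\le2^{-j}\kappa\le1/2$.

Take $O(\log\kappa)$ terms of \eqref{continuation} and of its adjoint, and use the solver with $\log(1/\zeta)=O(\log^2\kappa)$. This gives $Z$ and $W$ within $1/(4\kappa)$ of $\mathcal G_{j+1}I$ and $\mathcal G_{j+1}^*I$. The latter two lie between $I$ and $\kappa I$, and $\|\cS\|\le\kappa$. Consequently
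\begin{equation}\label{check}
\tfrac12I\preceq Z,W\preceq2\kappa I,\qquad Z-r_{j+1}\cS Z\succeq\tfrac12I,\qquad W-r_{j+1}\cS^*W\succeq\tfrac12I .
\end{equation}
Apply Lemma \ref{scaling} to $\mathcal R=r_{j+1}\cS$. By \eqref{powers}, the resulting matrix satisfies $\|(I-T)^{-1}\|\le16\kappa^3$. A product with $T$ or $T^\top$ costs one evaluation and $O(Nd^3)$ operations. Theorem \ref{supplementary_theorem} applies with $K=4d$ and $\Lambda=16\kappa^3$, and gives an operator $P$. For every $e\ge1$,
\begin{equation}\label{refine}
\Big\|(I-T)^{-1}-P\sum_{t<e}\big(I-(I-T)P\big)^t\Big\|\le\Lambda2^{-e}.
\end{equation}
On $\X$ we have $\mathcal G_{j+1}=\Sigma\Omega^{-1}(I-T)^{-1}\Omega$. Thus \eqref{refine} and its transpose give a solver for stage $j+1$, which uses $O(\log(\kappa/\zeta))$ applications of $P$ or $P^\top$. It does not call the solvers of earlier stages, so the costs of the stages add up.

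At the last stage, apply the solver to $Y$ with $\zeta=\eps/(8\kappa^3)$. The result $\hat X$ satisfies
\begin{equation}\label{residual}
|\hat X-\cS\hat X-Y|\le\eps|Y|/(4\kappa^2).
\end{equation}
All stages succeed except with probability $j_*\Lambda^{-2}\le1/\kappa$.

For arbitrary input we run the same steps, test \eqref{check} at each stage and \eqref{residual} at the end, and report failure if a test fails. The lengths of all loops are bounded in advance, and powers of $\log\kappa$ are absorbed in $Q$. This proves i) and iii). Suppose that no test fails. Then $I\preceq2(Z-\cS Z)$ for the last $Z$, and summation gives $\sum_{t<e}\cS^tI\preceq2Z$ for every $e$. So $\kappa(\cS)\le2\langle I,Z\rangle\le4\kappa^2$. Now ii) follows from \eqref{powers} and \eqref{residual}.
\end{proof}

\subsection{Proof of Theorem \ref{applications}}
The following lemma is the reduction of \cite{Dokuchaev84,ND} for several noises, together with the standard stability criterion. We include the proof for completeness.

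\begin{lemma}\label{reduction}
Let $\cS$ and $Y$ be given by \eqref{S_def}. The system \eqref{system} with $u=0$ is mean-square stable if and only if $\kappa(\cS)<\infty$. In this case the unique solution in Condition \ref{matrix_condition} is $\Theta=G+\sum_kE_kX_kE_k^\top$, $H=\cL(\Theta)$, where $X$ solves \eqref{main_eq}. Moreover, with $y_t=\E x_t$,
\begin{equation}\label{deterministic}
\Phi(u)=\sum_{t\ge0}\mathcal F_\Theta(y_t,u_t)+\E\,(a-y_0)^\top H(a-y_0).
\end{equation}
\end{lemma}
\begin{proof}
Put $\mathcal E(M)=(E_k^\top ME_k)_k$ and $\mathcal B(X)=\sum_kF_kX_kF_k^\top$, so that $\cS^*=\mathcal E\cL^*\mathcal B$. For $u=0$ the matrices $M_t=\E x_tx_t^\top$ obey $M_{t+1}=AM_tA^\top+\mathcal B\mathcal E(M_t)$. Expand this recursion and group the terms by the number of factors $\mathcal B\mathcal E$. All terms are positive semidefinite, so
\[
\sum_{t\ge0}M_t=\cL^*M_0+\cL^*\mathcal B\sum_{j\ge0}(\cS^*)^j\mathcal E\cL^*M_0 .
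\]
If $\kappa(\cS)<\infty$, this is finite for every $M_0$. For $M_0=\mathcal B(I)$ it gives $\sum_t\langle I,\mathcal E(M_t)\rangle=\kappa(\cS)-Nd$, which proves the converse. The substitution $X_k=F_k^\top HF_k$ turns Condition \ref{matrix_condition} into \eqref{main_eq}.

Now let $u$ be square summable and $v_t=x_t-y_t$. The sequence $y_t$ is square summable. The covariance of $v_t$ obeys the recursion for $M_t$ with the summable input $\mathcal B\mathcal E(y_ty_t^\top)$, so $\sum_t\E|v_t|^2<\infty$. By Condition \ref{matrix_condition},
\[
\E v_{t+1}^\top Hv_{t+1}-\E v_t^\top Hv_t=-\E v_t^\top\Theta v_t+\E x_t^\top(\Theta-G)x_t=y_t^\top\Theta y_t-\E x_t^\top Gx_t .
\]
Summation over $t$ gives \eqref{deterministic}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{applications}]
i) Theorem \ref{main_theorem} gives $\|\hat X_k-X_k\|\le\eps|Y|$ for every $k$, and hence $\Theta^-\preceq\Theta\preceq\Theta^+$. By \eqref{deterministic}, the control problem is the deterministic one with weight $\Theta$ and dynamics $y_{t+1}=Ay_t+bu_t$. For that problem, \eqref{freq} with $\delta=0$ is necessary for the existence of an optimal control, and \eqref{freq} with $\delta>0$ is sufficient for existence and uniqueness (see \cite{Yakubovich74,Yakubovich75,ND}). It remains to note that $\mathcal F_\Theta$ increases with $\Theta$.

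ii) The argument of $\cL$ in the definition of $\cS$ is block diagonal, and only the diagonal blocks of $\cL(G)$ enter $Y$. Each block is found by elimination in $d^{O(1)}$ operations. So $Y$, and each value of $\cS$ or $\cS^*$, costs $(n+N)d^{O(1)}$ operations.

iii) The operator $(\cS X)_k=A_k^\top(\sum_lp_{kl}X_l)A_k$ is positive. By the Markov property, $x^\top(\cS^tI)_kx=\E[|x_t|^2\mid\theta_0=k,\ x_0=x]$, so $\kappa(\cS)\le\kappa$. An evaluation of $\cS$ or $\cS^*$ takes $O(d^2\tau+Nd^3)$ operations.

iv) For each nonzero block put $U_{kl}=\sqrt{p_{kl}}\diag(1,T_{kl}/p_{kl})$. On tuples of matrices of order $d+1$ define
\[
(\cS X)_k=\sum_lU_{kl}X_lU_{kl}^\top,\qquad Y_k=\begin{pmatrix}0&y_k^\top\\y_k&0\end{pmatrix}.
\]
Then $\cS$ is positive and $\cS I\preceq(1-\delta)I$, so $\kappa(\cS)\le(d+1)N/\delta$. The lower left blocks of the solution of \eqref{main_eq} form the solution of $x-Tx=y$. An evaluation takes $(\tau+N)d^{O(1)}$ operations.
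\end{proof}

\begin{remark}
For $d=1$, Theorem \ref{main_theorem} concerns an arbitrary nonnegative matrix with spectral radius less than one, given by its products with vectors. If such a matrix is given by a list of its nonzero entries and has no faster product, the bound in \cite{AJSS} is better than ours, since its overhead is polylogarithmic. At the other extreme, for one noise of full rank we have $d=n$, and the factor $d^{\,c}$ leaves no gain over the elimination used in \cite{ND}. We have not analysed rounding errors.
\end{remark}

\subsection{Numerical Algorithm}\label{numerics}
The following pseudocode collects the steps of the proof. The parameters were chosen for the asymptotic bound, and the powers of $d$, $\lambda$ and $\log\kappa$ in it are large. We make no claim about practical running times.

\begin{enumerate}[1.]
\item \textsc{Learn}$(R,w)$. Split the indices according to the size of $w_i$. For each pair of classes and each level $\theta=2^{-i}$:
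\begin{enumerate}[(a)]
\item select columns and rows with the probabilities $p$ and $q$ of Lemma \ref{one_level};
\item recover their large entries as in Lemma \ref{hashing};
\item store $\hat B_1,\hat B_2,\hat B_3$.
\end{enumerate}
Return the rescaled sum of the operators \eqref{reconstruct}, in factored form.

\item \textsc{Invert}$(T,w)$. Set $\hat R_0=\sum_{t<h}2^{-t-1}T^t$. For $j=0,\dots,J-1$, compute $\tilde R_j=\textsc{Learn}(\hat R_j,w)$ and define $\hat R_{j+1}$ by \eqref{recursion}. Return $P=\lambda^J\hat R_J$.

\item \textsc{Solve}$(\cS,Y)$. Start with the identity as the solver. For $j=0,\dots,j_*-1$:
\begin{enumerate}[(a)]
\item compute $Z$ and $W$ from \eqref{continuation}, and test \eqref{check};
\item compute $\Omega$ and $w$ as in Lemma \ref{scaling};
\item call \textsc{Invert}$(T,w)$, and replace the solver by the one given by \eqref{refine}.
\end{enumerate}
Apply the last solver to $Y$, test \eqref{residual}, and return $Z$ and $\hat X$.
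\end{enumerate}

\end{document}
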